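# A short proof of primal convergence for the ballstep subgradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kiwiel, Larsson and Lindberg showed that the ballstep subgradient method, run on the Lagrangian dual of a convex program over a compact set, recovers primal solutions by averaging. We give a short proof that uses no earlier convergence theory. Along the groups of iterations that halve the level gap, the aggregate linearizations converge pointwise to a constant, the optimal value. Primal optimality follows by evaluating them at the origin, and feasibility by taking difference quotients. As in the original theorem, the dual subgradients must be locally bounded. We do not assume that the ball centers have a cluster point. When the multipliers range over the whole nonnegative orthant, the dual optimal value need only be finite, not attained.

**Key words.** Convex programming, subgradient level methods, Lagrangian duality, primal recovery, aggregation.

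## 1 Introduction

This note concerns the ballstep method of [KLL99] for the problem

$$f_*:=\inf\{f(x):x\in S\}. \tag{1.1}$$

Throughout, $S\subset\mathbb R^n$ is nonempty, closed and convex, $f:\mathbb R^n\to(-\infty,\infty]$ is convex and finite on $S$, and $f_*>-\infty$. An oracle returns $f(x)$ and $g_f(x)\in\partial f(x)$ for $x\in S$. We assume that $g_f$ is locally bounded on $S$, and hence bounded on bounded subsets of $S$. The *solution set* $S_*$ of (1.1) may be empty.

The method takes projected Polyak steps [Pol69] in *groups*. Group $l$ starts at a *center* $c_l$ and aims at the level $f(c_l)-\delta_l$. It ends when half of this decrease has been achieved, or when a test shows that the level cannot be reached in a ball around $c_l$. In the second case the *level gap* $\delta_l$ is halved. Let $L$ index the groups that end in this way.

Suppose (1.1) is the Lagrangian dual of a convex program over a compact set. For each $l\in L$, average the Lagrangian maximizers found in group $l$, with the stepsizes as weights. The main theorem of Kiwiel, Larsson and Lindberg [KLL02, Thm 5.2] says that these averages approach the primal solution set along every subsequence of $L$ on which the centers converge. A companion result [KLL02, Thm 4.1] identifies the limits of the averaged subgradients. All numbering and comparisons below refer to this report. We know of no other treatment apart from its journal version [KLL07], whose full text we have not seen.

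The original proof imports the convergence theory of [KLL99] and computes by induction a dual value of an auxiliary quadratic program. It converts this value into distance estimates, and these into $\epsilon$-subgradient inclusions. Closedness of the $\epsilon$-subdifferential then gives the companion theorem. Primal feasibility is deduced from that theorem and a lemma of [FeK00] on restricted dual problems.

We replace this chain by one fact (Lem. 3.1): the aggregate affine minorants $a_l$ of $f$ on $S$ satisfy

$$a_l(x)\xrightarrow{L}f_*\qquad\text{for every }x\in\mathbb R^n. \tag{1.2}$$

Its proof consists of two telescoping sums, one over the groups and one within a group. Each of the two theorems follows from (1.2) in a few lines, independently of the other. Since (1.2) involves no limit of the centers, the primal theorem is obtained along all of $L$. We treat the basic algorithm, for which both theorems are stated, and do not discuss the modifications in [KLL02, §3.5, Rems. 5.5–5.6, §6].

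Several ingredients are well known. Stepsize-weighted primal averages appear in [Sho79, ShC96, LPS99], and a related level control is analyzed in [GoK99]. Summing squared distances to a free point is the classical estimate for subgradient methods. Its use for primal recovery belongs to the theory of accuracy certificates [NOR10], [CJN14, Props. 2.1 and 3.1]; see [GrW26] for affine certificates on a ball. Controlling the aggregate error at the origin is familiar from bundle methods [Kiw06], which can recover primal solutions even when no dual solution exists [COS22]. Our contribution is the proof of (1.2) for the ballstep method and the reduction of both theorems to it. Steps shared with [KLL99, KLL02] are identified where they occur.

We state the method and sum its level gaps in §2, and prove (1.2) in §3. The companion theorem is derived in §4. The main theorem is proved in §5, which can be read directly after §3.

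We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $e_i$ for the $i$th unit vector and $d_C$ for the distance to a set $C$. The projection onto $S$ is $P_S$, and $\mathcal N_S(x)$ is the normal cone of $S$ at $x$. An index set above an arrow restricts the limit to that set.

## 2 The ballstep method

Here is [KLL02, Algorithm 2.1], with the steps numbered afresh in each group.

**Algorithm 2.1.**

**Step 0** (*Parameters*). Take $c_1\in S$, $\delta_1>0$, $R>0$, $\beta\in[0,1)$ and $0<t_{\min}\le t_{\max}<2$. Put $l:=1$.

**Step 1** (*New group*). Put $\lambda_l:=f(c_l)-\delta_l$, $R_l:=R(\delta_l/\delta_1)^\beta$, $x^1:=c_l$, $\rho_1:=0$ and $j:=1$.

**Step 2** (*Trial point*). Stop if $g^j:=g_f(x^j)$ is zero. Otherwise pick $t_j\in[t_{\min},t_{\max}]$ and put

$$\nu_j:=t_j\frac{f(x^j)-\lambda_l}{|g^j|^2},\qquad w^j:=x^j-\nu_jg^j,\qquad x^{j+1}:=P_Sw^j,$$

$$\rho_{j+1}:=\rho_j+t_j(2-t_j)\frac{[f(x^j)-\lambda_l]^2}{|g^j|^2}+|x^{j+1}-w^j|^2 .$$

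**Step 3** (*Ball test*). If

$$(R_l-|x^{j+1}-c_l|)^2+\rho_{j+1}>R_l^2, \tag{2.1}$$

let $c_{l+1}$ be the first of $x^1,\dots,x^j$ with the least value of $f$, put $\delta_{l+1}:=\frac12\delta_l$ and $l:=l+1$, and return to Step 1.

**Step 4** (*Descent test*). If $f(x^{j+1})\le f(c_l)-\frac12\delta_l$, put $c_{l+1}:=x^{j+1}$, $\delta_{l+1}:=\delta_l$ and $l:=l+1$, and return to Step 1. Otherwise put $j:=j+1$ and return to Step 2.

A stop at Step 2 gives $x^j\in S_*$. As in [KLL02], we assume from now on that no stop occurs. Let $L$ be the set of groups that end at Step 3, and let $\eta_l:=\delta_l/R_l$.

**Lemma 2.2.** (i) *Each group $l$ is finite and has positive stepsizes. The points $x^j$ at which it executes Step 2, and the next center $c_{l+1}$, lie in $S\cap B(c_l,2R_l)$.*

(ii) *The values $f(c_l)$ are nonincreasing, $\sum_l\delta_l<\infty$, and $L$ is infinite.*

(iii) *$\eta_l\to0$ and $\eta_l|c_l|\to0$.*

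**Proof.** (i) At Step 2 we have $f(x^j)-\lambda_l>\frac12\delta_l$, because either $x^j=c_l$ or $x^j$ has failed the descent test. Hence $\nu_j>0$ and $\rho_{j+1}>\rho_j\ge0$. A trial point $x^{j+1}$ is kept only if (2.1) fails, and then

$$|x^{j+1}-c_l|\le2R_l\qquad\text{and}\qquad\rho_{j+1}\le R_l^2 .$$

The first bound gives the stated inclusions. If $G$ bounds $|g_f|$ on $S\cap B(c_l,2R_l)$, each step increases $\rho$ by at least $t_{\min}(2-t_{\max})\delta_l^2/(4G^2)$. The second bound therefore forces the group to end.

(ii) Neither exit increases $f(c_l)$ or $\delta_l$, and each lowers one of them by at least $\frac12\delta_l$. Thus

$$\tfrac12\delta_l\le[f(c_l)+\delta_l]-[f(c_{l+1})+\delta_{l+1}].$$

Summing gives $\sum_l\delta_l\le2[f(c_1)+\delta_1-f_*]$. In particular $\delta_l\to0$, so the gap is halved infinitely often.

(iii) The numbers $\eta_l=\delta_1^\beta\delta_l^{1-\beta}/R$ are nonincreasing and tend to $0$. Hence $\eta_lR_i\le\delta_i$ for $i\le l$. By (i), for $r<l$,

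$$\eta_l|c_l|\le\eta_l|c_r|+2\sum_{i=r}^{l-1}\eta_lR_i\le\eta_l|c_r|+2\sum_{i\ge r}\delta_i. \tag{2.2}$$

Let $l\to\infty$ and then $r\to\infty$. □

**Remark 2.3.** Part (i) is the usual Fejér argument, as in [KLL99], and (2.2) is the argument behind Kronecker's lemma. Along a subsequence of convergent centers, $\eta_l|c_l|\to0$ is immediate. Thus (2.2) is the only line spent on removing the cluster point hypothesis.

## 3 The limit of the aggregates

### 3.1 Averaged minorants

Let group $l\in L$ consist of the steps $j=1,\dots,m$. Put $\sigma_l:=\sum_{j=1}^m\nu_j$ and $f_j:=f(x^j)+\langle g^j,\cdot-x^j\rangle$. The *aggregate linearizations* of [KLL02] are the affine functions

$$\tilde f_l:=\frac1{\sigma_l}\sum_{j=1}^m\nu_jf_j,\qquad \tilde\imath_l:=\frac1{\sigma_l}\sum_{j=1}^m\langle w^j-x^{j+1},\cdot-x^{j+1}\rangle,\qquad a_l:=\tilde f_l+\tilde\imath_l. \tag{3.1}$$

The subgradient inequality gives $\tilde f_l\le f$ on $\mathbb R^n$. Since $x^{j+1}=P_Sw^j$, the projection inequality gives $\tilde\imath_l\le0$ on $S$. Hence

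$$a_l\le\tilde f_l\le f\quad\text{on }S,\qquad\text{and}\qquad\epsilon_l:=f(c_l)-a_l(c_l)\ge0. \tag{3.2}$$

In [KLL02], a group $l\in L$ is labeled by its last iteration $k=k(l+1)$. Our $c_l$, $\tilde f_l$, $\tilde\imath_l$, $a_l$, $\epsilon_l$ are written there as $x^{k(l)}$, $\tilde f_k$, $\tilde\imath_S^k$, $\tilde f_S^k$, $\tilde\epsilon_k$.

### 3.2 Convergence to a constant

**Lemma 3.1.** (i) *$\epsilon_l+R_l|\nabla a_l|<\delta_l$ for each $l\in L$. In particular, $\nabla a_l\xrightarrow{L}0$.*

(ii) *$a_l(x)\xrightarrow{L}f_*$ for every $x\in\mathbb R^n$. Moreover, $f(c_l)\downarrow f_*$, and every cluster point of $\{c_l\}$ belongs to $S_*$.*

**Proof.** (i) For any $x\in\mathbb R^n$, expanding squares and using the definition of $\nu_j$ gives

$$\begin{aligned}
|w^j-x|^2-|x^j-x|^2&=2\nu_j\langle g^j,x-x^j\rangle+\nu_j^2|g^j|^2,\\
|x^{j+1}-x|^2-|w^j-x|^2&=2\langle w^j-x^{j+1},x-x^{j+1}\rangle-|x^{j+1}-w^j|^2,\\
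\rho_{j+1}-\rho_j&=2\nu_j[f(x^j)-\lambda_l]-\nu_j^2|g^j|^2+|x^{j+1}-w^j|^2 .
\end{aligned}$$

Add the three lines and sum over $j$. The squares on the right cancel and the left side telescopes. With $y:=x^{m+1}$, we get

$$|y-x|^2-|c_l-x|^2+\rho_{m+1}=2\sigma_l[a_l(x)-\lambda_l]. \tag{3.3}$$

Differentiating in $x$ gives $\sigma_l\nabla a_l=c_l-y$. Now put $x=c_l$ in (3.3) and expand the square in (2.1):

$$2\sigma_l(\delta_l-\epsilon_l)=|y-c_l|^2+\rho_{m+1}>2R_l|y-c_l|=2\sigma_lR_l|\nabla a_l|.$$

This is the stated inequality. Since $\epsilon_l\ge0$, it yields $|\nabla a_l|<\eta_l\to0$.

(ii) By (i) and Lem. 2.2, for each fixed $x$,

$$|a_l(x)-f(c_l)|\le\epsilon_l+|\nabla a_l|\,|x-c_l|\le\delta_l+\eta_l|x|+\eta_l|c_l|\xrightarrow{L}0 .$$

So $a_l$ converges pointwise along $L$ to the constant $\lim_lf(c_l)\ge f_*$. This constant is also at most $f_*$, because $a_l\le f$ on $S$.

Finally, a cluster point $x^\infty$ of $\{c_l\}$ lies in the closed set $S$. Passing to the limit along a subsequence in $f(c_l)\ge f(x^\infty)+\langle g_f(x^\infty),c_l-x^\infty\rangle$ gives $f(x^\infty)\le f_*$. □

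**Remark 3.2.** The gradient of (3.3) and its value at $c_l$ are the two identities of [KLL02, Lem. 3.1(ii)], and part (i) is a form of the distance test in [KLL02, Lem. 3.1(v)]. Leaving $x$ free produces both identities from one sum.

## 4 Limits of objective and constraint subgradients

Fix $x^\infty\in S_*$, if there is one, and let $\mathcal G:=\partial f(x^\infty)\cap-\mathcal N_S(x^\infty)$. By Lem. 3.1(ii), any cluster point of the centers may serve as $x^\infty$. Hence case (a) below contains [KLL02, Thm 4.1]. Case (b) with $L'=L$ gives [KLL02, Cor. 4.2] without its boundedness hypothesis.

**Theorem 4.1.** *Let $x^\infty\in S_*$ and let $L'\subset L$ be infinite. Assume that* (a) *$\{c_l\}_{l\in L'}$ is bounded, or* (b) *$f$ is finite on $\mathbb R^n$. Then:*

(i) *The sequences $\{\nabla\tilde f_l\}_{l\in L'}$ and $\{-\nabla\tilde\imath_l\}_{l\in L'}$ are bounded, and their difference tends to $0$.*

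(ii) *If $\nabla\tilde f_l\xrightarrow{L''}g$ for an infinite set $L''\subset L'$, then $g\in\mathcal G$, $\nabla\tilde\imath_l\xrightarrow{L''}-g$, and pointwise on $\mathbb R^n$*

$$\tilde f_l\xrightarrow{L''}f(x^\infty)+\langle g,\cdot-x^\infty\rangle,\qquad\tilde\imath_l\xrightarrow{L''}\langle-g,\cdot-x^\infty\rangle .$$

(iii) *All cluster points of both sequences in* (i) *belong to $\mathcal G$. Further, $d_{\mathcal G}(\nabla\tilde f_l)\xrightarrow{L'}0$ and $d_{\mathcal G}(-\nabla\tilde\imath_l)\xrightarrow{L'}0$.*

**Proof.** By (3.2), $a_l(x^\infty)\le\tilde f_l(x^\infty)\le f(x^\infty)=f_*$. So (1.2) gives $\tilde f_l(x^\infty)\xrightarrow{L}f(x^\infty)$.

(i) The difference is $\nabla a_l\xrightarrow{L}0$, so it suffices to bound $\nabla\tilde f_l$. In case (a), this vector is an average of values of $g_f$ on a fixed bounded subset of $S$, by Lem. 2.2(i) and $R_l\le R$. In case (b), $f$ is continuous, and with $B:=B(x^\infty,1)$ we have

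$$|\nabla\tilde f_l|=\max_B\tilde f_l-\tilde f_l(x^\infty)\le\max_Bf-\tilde f_l(x^\infty).$$

(ii) The limit of $\nabla\tilde\imath_l$ follows from (i). The limit of the affine function $\tilde f_l$ is determined by the limits of its gradient and of its value at $x^\infty$. The limit of $\tilde\imath_l=a_l-\tilde f_l$ then follows from (1.2). In the limit, $\tilde f_l\le f$ becomes $g\in\partial f(x^\infty)$, and $\tilde\imath_l\le0$ on $S$ becomes $-g\in\mathcal N_S(x^\infty)$.

(iii) By (i) and (ii), every subsequence of either sequence has a further subsequence converging to a point of $\mathcal G$. □

## 5 Lagrangian relaxation

Let $Z$ be a nonempty compact convex subset of a Euclidean space. Let $\psi_0,\dots,\psi_n:Z\to\mathbb R$ be concave and upper semicontinuous, and put $\psi:=(\psi_1,\dots,\psi_n)$. The *primal problem* is

$$\psi_0^{\max}:=\sup\{\psi_0(z):\psi(z)\ge0,\ z\in Z\}, \tag{5.1}$$

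and $Z_*$ denotes its solution set. The *dual function* is

$$f(x):=\sup\{\psi_0(z)+\langle x,\psi(z)\rangle:z\in Z\}. \tag{5.2}$$

For $x\ge0$, the set $Z(x)$ of maximizers in (5.2) is nonempty. The oracle picks $z(x)\in Z(x)$ and returns the subgradient $g_f(x):=\psi(z(x))$. Weak duality reads

$$\psi_0(z)\le\psi_0(z)+\langle x,\psi(z)\rangle\le f(x)\qquad\text{for }x\ge0\text{ and }z\text{ feasible in (5.1)}. \tag{5.3}$$

We assume that, on $\mathbb R^n_+$, the map $g_f$ is locally bounded and $f$ is bounded below. The second condition holds if the dual problem has a solution, as assumed in [KLL02]. By (5.3), it also holds whenever (5.1) is feasible. We allow both choices of $S$ made in [KLL02]:

$$S=\mathbb R^n_+,\qquad\text{or}\qquad S=\{x:0\le x\le x^{\rm up}\}\ \text{ with }x^{\rm up}>\bar x\text{ for some }\bar x\in\operatorname*{Arg\,min}_{\mathbb R^n_+}f. \tag{5.4}$$

For $l\in L$, put $z^j:=z(x^j)$ and define the *aggregate primal solution*

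$$\tilde z^l:=\frac1{\sigma_l}\sum_{j=1}^m\nu_jz^j .$$

**Theorem 5.1.** *Under these assumptions, every nonterminating run of Algorithm 2.1 has the following properties.*

(i) *The sequence $\{\tilde z^l\}_{l\in L}$ is bounded, and $Z$ contains its cluster points.*

(ii) *$f(c_l)\downarrow f_*$, $\ \epsilon_l+\langle\nabla a_l,c_l\rangle\xrightarrow{L}0$, and $\liminf_{l\in L}\min_i(\nabla\tilde f_l)_i\ge0$.*

(iii) *$\psi_0^{\max}=f_*$. Every cluster point of $\{\tilde z^l\}_{l\in L}$ belongs to $Z_*$, and to $Z(x)$ for each $x\in S_*$.*

(iv) *$d_{Z_*}(\tilde z^l)\xrightarrow{L}0$ and $f(c_l)\downarrow\psi_0^{\max}$.*

**Proof.** (i) Each $\tilde z^l$ lies in the compact convex set $Z$.

(ii) Lem. 3.1(ii) gives $f(c_l)\downarrow f_*$ and $\epsilon_l+\langle\nabla a_l,c_l\rangle=f(c_l)-a_l(0)\xrightarrow{L}0$.

Next, fix $i$. If $\tau>0$ and both $x$ and $x+\tau e_i$ lie in $S$, then (3.2) and (1.2) give

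$$(\nabla\tilde f_l)_i=\frac{\tilde f_l(x+\tau e_i)-\tilde f_l(x)}{\tau}\ge\frac{a_l(x+\tau e_i)-f(x)}{\tau}\xrightarrow{L}\frac{f_*-f(x)}{\tau}. \tag{5.5}$$

If $S$ is the orthant, take $\tau=1$ and let $f(x)$ approach $f_*$. If $S$ is the box, take $x=\bar x$, for which $f(\bar x)=f_*$, and $\tau=x_i^{\rm up}-\bar x_i$. In both cases $\liminf_{l\in L}(\nabla\tilde f_l)_i\ge0$.

(iii) Since $z^j\in Z(x^j)$, we have $f_j=\psi_0(z^j)+\langle\cdot,\psi(z^j)\rangle$. Concavity, together with (3.2) at the point $0\in S$, gives

$$\psi_0(\tilde z^l)\ge\tilde f_l(0)\ge a_l(0)\xrightarrow{L}f_*\qquad\text{and}\qquad\psi(\tilde z^l)\ge\nabla\tilde f_l. \tag{5.6}$$

Let $\tilde z^\infty$ be a cluster point, which exists by (i). By (5.6), (ii) and upper semicontinuity, $\psi_0(\tilde z^\infty)\ge f_*$ and $\psi(\tilde z^\infty)\ge0$. On the other hand, $\psi_0^{\max}\le f_*$ by (5.3). Hence $\tilde z^\infty\in Z_*$ and $\psi_0^{\max}=f_*$. For $z=\tilde z^\infty$ and $x\in S_*$, both ends of (5.3) equal $f_*$, so $\tilde z^\infty\in Z(x)$.

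(iv) By (i) and (iii), every subsequence of $\{\tilde z^l\}_{l\in L}$ has a further subsequence converging to a point of $Z_*$. This gives the first claim. The second combines (ii) and (iii). □

**Remarks 5.2.** (i) Suppose $c_l\xrightarrow{L'}x^\infty$ for some infinite $L'\subset L$. Then $x^\infty\in S_*$ and $f(x^\infty)=f_*$ by Lem. 3.1(ii). Restricting parts (i)–(iv) to $L'$ gives parts (i)–(iv) of [KLL02, Thm 5.2]. The unrestricted statement gives [KLL02, Cor. 5.3] without the assumption that the centers are bounded.

(ii) The inequalities in (5.6) and the closing use of weak duality are as in [KLL02, §5], which follows [FeK00]. The difference quotient (5.5) replaces the appeal to the companion theorem and to the lemma on restricted dual problems.

(iii) Theorem 5.1 covers problems that the original statement does not. Take $Z=[-1,1]$, $\psi_0(z)=z$, $\psi_1(z)=-z^2$ and $S=\mathbb R_+$. Then $f(x)=1-x$ on $[0,\frac12]$ and $f(x)=1/(4x)$ for $x\ge\frac12$, so $f_*=0$ and $S_*=\emptyset$. Since $g_f(x)=-z(x)^2\in[-1,0)$, the method never stops. By Lem. 3.1(ii), its centers have no cluster point. Nevertheless $\tilde z^l\xrightarrow{L}0$, the primal solution.

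## References

[CJN14] B. Cox, A. Juditsky and A. Nemirovski, *Dual subgradient algorithms for large-scale nonsmooth learning problems*, Math. Programming **148** (2014) 143–180. Numbering as in arXiv:1302.2349.

[COS22] M. Cordova, W. de Oliveira and C. Sagastizábal, *Revisiting augmented Lagrangian duals*, Math. Programming **196** (2022) 235–277.

[FeK00] S. Feltenmark and K. C. Kiwiel, *Dual applications of proximal bundle methods, including Lagrangian relaxation of nonconvex problems*, SIAM J. Optim. **10** (2000) 697–721.

[GoK99] J.-L. Goffin and K. C. Kiwiel, *Convergence of a simple subgradient level method*, Math. Programming **85** (1999) 207–211.

[GrW26] B. Grimmer and A. L. Wang, *Implicit primal-dual guarantees in unconstrained first-order minimization*, arXiv:2607.20875, 2026.

[Kiw06] K. C. Kiwiel, *A proximal bundle method with approximate subgradient linearizations*, SIAM J. Optim. **16** (2006) 1007–1023.

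[KLL99] K. C. Kiwiel, T. Larsson and P. O. Lindberg, *The efficiency of ballstep subgradient level methods for convex optimization*, Math. Oper. Res. **24** (1999) 237–254.

[KLL02] ———, *Lagrangian relaxation via ballstep subgradient methods*, Research Report RB/76/2002, Systems Research Institute, Polish Academy of Sciences, Warsaw, 2002.

[KLL07] ———, *Lagrangian relaxation via ballstep subgradient methods*, Math. Oper. Res. **32** (2007) 669–686.

[LPS99] T. Larsson, M. Patriksson and A.-B. Strömberg, *Ergodic, primal convergence in dual subgradient schemes for convex programming*, Math. Programming **86** (1999) 283–312.

[NOR10] A. Nemirovski, S. Onn and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. **35** (2010) 52–78.

[Pol69] B. T. Polyak, *Minimization of unsmooth functionals*, U.S.S.R. Comput. Math. and Math. Phys. **9** (1969) 14–29.

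[ShC96] H. D. Sherali and G. Choi, *Recovery of primal solutions when using subgradient optimization methods to solve Lagrangian duals of linear programs*, Oper. Res. Lett. **19** (1996) 105–113.

[Sho79] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Naukova Dumka, Kiev, 1979 (Russian). English transl., Springer-Verlag, Berlin, 1985.
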